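# A Rank–Persistence Trade-off for Balanced Transition Models of Structured Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much transition structure a first-order cost model needs in order to track a slowly changing, factored state. Fern's simple-transition model charges one constant for every change. We generalize it by routing each change through one of $r$ hubs, which preserves the reduction of inference to single-state minimization. We then study $n$ bits observed through noise whose rate varies between frames. For this process, $O(\log T)$ frames per state suffice to recover the sequence of distinct states over a horizon $T\ge n$. We prove that for $T\ge n^3$ a model with $r$ hubs needs $\Omega(n/\log 2r)$ frames per state, whatever its per-frame cost function, provided that it is balanced. Balance means that no single-bit change costs more than a constant times the average one. The bound holds even if the model may fail on an $n^{-3}$ fraction of the states. Under that allowance, we construct balanced models that match it up to a factor $O(\log^5 T)$ for every $r\le 2^n$. Without balance, we prove a bound of $\Omega(\sqrt n/\log 2r)$ for $T\ge nr^7$.

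## 1. Introduction

We consider the problem of labeling a sequence of observations by states made of many variables. Fern (2009) proposed the *simple-transition model* (STM) for this problem. It combines an atemporal cost for each frame with a constant cost for each change of state. Exact inference then reduces to *single-state minimization* (SSM), the problem of finding the best single state for a segment.

The case for STMs rests on a statistical intuition: when every state lasts long enough to be recognized from its own observations, there should be little to gain from modeling transitions. Fern shows that one richer model, which counts the changed variables, is NP-hard even when SSM is easy. He leaves tractable generalizations to future work. This raises two questions. How long must states last before an STM works? How much can a richer transition model shorten that time while keeping the reduction to SSM?

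We measure richness by *rank*. A model has rank $r$ if every change passes through one of $r$ hubs, so that a transition carries only $\log_2 r$ bits about the previous state. STMs have rank one, and the reduction extends to rank $r$ with $O(r^2T^2)$ single-state problems.

Our main result is a lower bound for a process of $n$ noisy bits whose states can be recognized from logarithmically many frames. We use the accuracy criterion of Fern's force-dynamic experiments, which asks for the correct sequence of distinct states. If single-bit changes have balanced costs and $T\ge n^3$, then states must last $\Omega(n/\log 2r)$ frames. The bound ranges over all atemporal cost functions, so no choice of logical constraints or learned weights avoids it. In particular, STMs need $\Omega(n)$ frames per state, and balanced models of polynomial rank need $\Omega(n/\log n)$.

We next construct balanced models that attain this trade-off up to a polylogarithmic factor, on all but a polynomially small fraction of the states. The lower bound permits the same exception. In this setting, therefore, tracking states that last $L$ frames requires transitions that carry about $n/L$ bits. For unbalanced models we prove a weaker bound that is still polynomial.

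The results concern first-order models in which each atemporal cost reads one observation. They do not cover duration constraints, observation windows or auxiliary hidden variables.

Section 2 describes the process and Section 3 the models. Sections 4 and 5 prove the lower bounds, and Section 6 gives the construction. Section 7 reviews related work.

## 2. Problem Setup

States and observations both lie in $\mathcal Y=\{-1,1\}^n$. We write $s^i$ for $s$ with bit $i$ flipped, and $\operatorname{dist}$ for Hamming distance. We write $[x]_a=\max(-a,\min(x,a))$. All unspecified constants are absolute, and $T\ge n$ throughout.

An observation $o\sim P_s$ of state $s$ is generated in two steps. First a signal level $q$ is drawn uniformly from $[1/4,1/2]$. Then the bits of $o$ are drawn independently with $\mathbb E[o_i]=qs_i$. Given the state sequence, frames are independent, and each has its own unobserved $q$. Since $(1+q)/(1-q)\le 3$,

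$$P_u(o)\le 3^{\operatorname{dist}(s,u)}P_s(o). \tag{1}$$

A *run* of a state sequence is a maximal constant interval. The sequence is *$L$-persistent* if every run has length at least $L$. Its *compression* lists the states of its runs in order.

**Definition 1 (Reliability).** *A cost model is $(L,T)$-reliable on $\mathcal G\subseteq\mathcal Y$ if the following holds for every $L$-persistent sequence $S$ over $\mathcal G$ of length at most $T$. With probability at least $1/2$ over the observations, every minimum-cost state sequence has the same compression as $S$.*

**Example 1.** *Persistence $O(\log T)$ is enough to recover the compression. Cut time into blocks of $\ell=O(\log T)$ frames, and label each complete block by bitwise majority. By Hoeffding's inequality, for suitable $\ell$ all blocks lying inside runs are labeled correctly with probability $1-1/T$. If $L\ge3\ell$, every run contains two such blocks, and no two blocks that straddle a change are adjacent. Discard each label that differs from all adjacent labels, and compress.*

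The process thus has the property that motivates STMs. Any need for longer runs is a limitation of the model.

## 3. The Hub-Transition Cost Model

A first-order model assigns the cost

$$\sum_t C_a(s_t|o_t)+\sum_{t>1}K(s_{t-1},s_t).$$

Here $C_a$ is an arbitrary real function, $K(s,s)=0$, and $0<K(s,u)<\infty$ for $s\ne u$. The model may depend on $n$, $L$ and $T$. The *round-trip cost* is $\rho(s,u)=K(s,u)+K(u,s)$.

**Definition 2 (Rank and Balance).** *The model has rank at most $r$ if there are functions $\alpha_j,\beta_j:\mathcal Y\to[0,\infty]$ such that*

$$K(s,u)=\min_{1\le j\le r}\,[\alpha_j(s)+\beta_j(u)]\qquad\text{for all } s\neq u.$$

*We call the indices $j$ hubs. The model is $\kappa$-balanced if the maximum of $\rho(s,s^i)$ over all $s,i$ is at most $\kappa$ times its average.*

An STM has rank one. If the cost of a change depends on the old state only through a partition into $r$ classes, the rank is at most $r$. Every first-order model has rank at most $2^n$. Balance puts no restriction on changes of several bits. STMs and Fern's counting-transition models are both $1$-balanced.

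Fern's dynamic program extends directly. For each interval $I$ and hubs $j,j'$, solve the single-state problem

$$\min_s\Big[\beta_j(s)+\sum_{t\in I}C_a(s|o_t)+\alpha_{j'}(s)\Big],$$

omitting $\beta_j$ at the start of the sequence and $\alpha_{j'}$ at its end. Then find a shortest path through the pairs (time, hub). Every state sequence gives a path of equal cost, and every path gives a sequence of no greater cost. Hence $O(r^2T^2)$ single-state problems suffice.

## 4. A Lower Bound for Balanced Models

**Theorem 1.** *Let $T\ge n^3$ and $|\mathcal G|\ge(1-n^{-3})2^n$. If a $\kappa$-balanced model of rank at most $r$ is $(L,T)$-reliable on $\mathcal G$, then*

$$L=\Omega\!\left(\frac{n}{\kappa\log 2r}\right).$$

The proof compares two views of the atemporal cost. To detect changes quickly, the cost must respond to every bit, and this makes it a good estimator of the signal level $q$. To avoid false changes, the cost must be nearly determined by the observation and two hubs. But two hubs hold too little information to estimate $q$ well.

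### 4.1 Consequences of Reliability

In this subsection the model is $(L,T)$-reliable on $\mathcal G$, and we do not assume balance.

**Lemma 1.** *Draw $m\le T$ independent observations from $P_s$, where $s\in\mathcal G$. With probability at least $1-2m/T$, every interval $I$ and every state $u$ satisfy*

$$\sum_{t\in I}[C_a(s|o_t)-C_a(u|o_t)]\le\rho(s,u).$$

*Proof.* Let $\pi$ be the failure probability, and let the true sequence be $s$ repeated $T$ times. A failure in any of $\lfloor T/m\rfloor$ disjoint blocks makes this sequence suboptimal. Thus $(1-\pi)^{\lfloor T/m\rfloor}\ge1/2$, which gives $\pi\le2m/T$. $\square$

Call $(s,o)$ *clean* if $s\in\mathcal G$ and $C_a(s|o)\le C_a(u|o)+\rho(s,u)$ for all $u$. For $s\in\mathcal G$ and $o\sim P_s$, this fails with probability at most $2/T$. If $(s,o)$ and $(u,o)$ are both clean, their costs differ by at most $\rho(s,u)$.

**Lemma 2.** *Suppose $T/L$ exceeds a suitable constant. For distinct $s,u\in\mathcal G$, put $\rho=\rho(s,u)$ and*

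$$D_{s,u}(o)=[C_a(u|o)-C_a(s|o)]_\rho,\qquad \mu=\mathbb E_{P_s}D_{s,u}.$$

*Then $\mu\ge\rho/(20L)$ and $\mathbb E_{P_s}D_{s,u}^2\le41\rho\mu$.*

The proof is in Appendix A. The next lemma is where rank enters. For a pair of hubs $\chi=(j,j')$, define

$$H_0(\chi,o)=\min_v\,[\beta_j(v)+C_a(v|o)+\alpha_{j'}(v)].$$

**Lemma 3.** *Let $s\ne u$, let hub $j$ attain $K(s,u)$, and let hub $j'$ attain $K(u,s)$. If $(s,o)$ and $(u,o)$ are clean, then $|C_a(s|o)-H_0((j,j'),o)|\le2\rho(s,u)$.*

*Proof.* Taking $v=u$ gives $H_0\le C_a(u|o)+\rho(s,u)\le C_a(s|o)+2\rho(s,u)$. Conversely, every $v$ satisfies

$$C_a(s|o)\le C_a(v|o)+\rho(s,v)\le C_a(v|o)+\beta_j(v)+\alpha_{j'}(v)+\alpha_j(s)+\beta_{j'}(s).$$

The last two terms total at most $\rho(s,u)$. Minimize over $v$. $\square$

### 4.2 Estimating the Signal Level

Let $s$ be uniform on $\mathcal Y$, and let $\mathbb E_q$ denote expectation at a fixed signal level $q$. The observation is then uniform for every $q$. The following lemma is a one-way form of the bound of Hadar, Liu, Polyanskiy, and Shayevitz (2019) on estimating correlations. We include a proof.

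**Lemma 4.** *Let $\chi(s)$ take at most $N$ values, let $H=H(\chi(s),o)$ be real-valued, and put $\phi(q)=\mathbb E_qH$. For $q\in[1/4,1/2]$,*

$$\phi'(q)^2\le8\ln N\cdot\mathbb E_q\operatorname{Var}_q(H\mid o).$$

*Proof.* Put each coordinate in a set $E$ independently with probability $q$. Let $o$ equal $s$ on $E$ and be uniform elsewhere. Giving the other coordinates correlation $\varepsilon$ instead would produce signal level $q+(1-q)\varepsilon$. Differentiating at $\varepsilon=0$ gives

$$(1-q)\phi'(q)=\mathbb E\Big[H\sum_{i\notin E}s_io_i\Big]=\mathbb E\Big[H\sum_{i\notin E}m_io_i\Big],\qquad m_i=\mathbb E[s_i\mid\chi(s),E,s_E].$$

For a function of $o$ alone the left side is zero, so we may subtract $\mathbb E_q[H\mid o]$ from $H$ on the right. The signs $o_i$ with $i\notin E$ are independent of the $m_i$, so the last sum has second moment $\mathbb E\sum_{i\notin E}m_i^2$.

A sign with mean $m$ has entropy at most $\ln2-m^2/2$. Conditioning on $\chi(s)$ lowers the entropy of the bits outside $E$ by at most $\ln N$. Subadditivity of entropy therefore gives $\mathbb E\sum_{i\notin E}m_i^2\le2\ln N$. Apply Cauchy–Schwarz and $1-q\ge1/2$. $\square$

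### 4.3 Proof of Theorem 1

We may assume that $n$ is large and $L\le n$. Scale the costs so that $\max_{s,i}\rho(s,s^i)=1$. Draw $s$ uniformly and $o\sim P_s$. By Lemma 1 and (1), each of the pairs $(s,o)$ and $(s^i,o)$ is clean with probability $1-O(n^{-3})$.

**Bounding the cost.** Given $o$, draw an independent copy $(s',q')$ of $(s,q)$. Choose independent uniform times $x_i\in[0,1]$, and move from $s$ to $s'$ by replacing coordinate $i$ at time $x_i$.

Consider the state just after time $x_i$. Given $(q,q',x_i)$, its other coordinates agree with $o$ independently, at signal level $(1-x_i)q+x_iq'$. This level has density at most twice the uniform density on $[1/4,1/2]$. Coordinate $i$ changes probabilities by at most a constant factor. The state is therefore clean with probability $1-O(n^{-3})$.

With probability $1-O(n^{-2})$ the whole path is clean, and then $|C_a(s|o)-C_a(s'|o)|\le n$. By averaging over $s'$, we can subtract a function of $o$ from $C_a$ so that

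$$\Pr(|C_a(s|o)|>n)=O(n^{-2}). \tag{2}$$

This subtraction changes no decision of the model. By (1), the same bound holds for $s^i$. Put

$$F(s,o)=[C_a(s|o)]_n,\qquad \delta_i=F(s^i,o)-F(s,o).$$

**The response to single bits.** Let $D_i=D_{s,s^i}(o)$ if $s,s^i\in\mathcal G$, and $D_i=0$ otherwise. Put $\Lambda=\sum_i\mathbb ED_i$. Lemma 2 and balance give

$$\Lambda\ge\frac{n}{20L}\Big(\frac1\kappa-\frac{2}{n^3}\Big). \tag{3}$$

If $(s,o)$ and $(s^i,o)$ are clean, then $|\delta_i|\le|D_i|\le1$, and $\delta_i=D_i$ unless one of the two costs exceeds $n$ in absolute value. In all cases $|\delta_i|\le2n$. Using (2) and the second part of Lemma 2, we obtain

$$\sum_i\mathbb E\delta_i\ge\Lambda-O(1),\qquad \sum_i\mathbb E\delta_i^2\le41\Lambda+O(1). \tag{4}$$

**The part determined by hubs.** Let $\chi(s)$ be a pair of hubs attaining $K(s,s^1)$ and $K(s^1,s)$. Put $H=[H_0(\chi(s),o)]_n$ and $G=F-H$. Always $|G|\le2n$, and Lemma 3 gives $|G|\le2$ with probability $1-O(n^{-3})$.

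Signal levels within $1/n$ of each other give distributions that agree up to a constant factor. Hence $|G|\le2$ with probability $1-O(n^{-2})$ at every fixed $q$, and

$$\mathbb E_qG^2=O(1)\qquad\text{for all }q\in[1/4,1/2]. \tag{5}$$

Given $o$ and $q$, the bits of $s$ are independent. The Efron–Stein inequality bounds the variance of a function of independent bits by half the sum of its expected squared changes under single flips. With (5), this gives

$$\mathbb E_q\operatorname{Var}_q(H\mid o)\le\sum_i\mathbb E_q\delta_i^2+O(1). \tag{6}$$

**Comparison.** If each coordinate had its own signal level $q_i$, the expectation of $F$ would be multilinear in these levels. Flipping $s_i$ replaces $q_i$ by $-q_i$. Hence $\sum_i\mathbb E_q\delta_i=-2q\,\frac{d}{dq}\mathbb E_qF$. With $\phi(q)=\mathbb E_qH$ and $\psi(q)=\mathbb E_qG$, we get

$$\sum_i\mathbb E\delta_i=-8\int_{1/4}^{1/2}q\,[\phi'(q)+\psi'(q)]\,dq.$$

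Integration by parts and (5) bound the contribution of $\psi$ by $O(1)$. For $\phi$, apply Lemma 4 with $N=r^2$, followed by (6) and Jensen's inequality. Together with (4), this yields

$$\Lambda\le O(1)+O\big(\sqrt{(\Lambda+1)\ln r}\,\big).$$

Thus $\Lambda=O(\log2r)$, and (3) completes the proof. $\square$

## 5. A Lower Bound for Unbalanced Models

An unbalanced model may use very different cost scales for different states and variables. The next result shows that this freedom cannot bring a model of polynomial rank close to Example 1.

**Theorem 2.** *Let $T\ge nr^7$ and $|\mathcal G|>2^{n-1}$. If a model of rank at most $r$ is $(L,T)$-reliable on $\mathcal G$, then $L=\Omega(\sqrt n/\log2r)$.*

*Proof.* Put $k=\lceil2\log_2r\rceil+2$. We may assume that $n$ is large and $k,L\le\sqrt n$.

For $s\in\mathcal G$, let its *partner* minimize $\rho(s,u)$ over $u\in\mathcal G$ with $1\le\operatorname{dist}(s,u)\le k$. Let $\theta(s)>0$ be the minimum, and let $\chi(s)$ be the corresponding pair of hubs. If there is no partner, choose $\chi(s)$ arbitrarily.

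For each set $J$ of $k$ coordinates, group $\mathcal G$ into *cells* by the value of $\chi$ and the bits outside $J$. Each $J$ has at most $r^22^{n-k}\le2^{n-2}$ cells. Repeatedly delete any state that is alone in its cell for more than half of the sets $J$. Each deletion empties more than $\frac12\binom nk$ cells, so fewer than $2^{n-1}$ states are deleted. Some states remain, and all of them have partners.

Choose a remaining state $s$, a set $J$, and a remaining state $u$ in the cell of $s$, each uniformly. The pair $(s,u)$ is exchangeable, and $\Pr(u\ne s\mid s)\ge1/4$. Define

$$G(s,o)=[C_a(s|o)-H_0(\chi(s),o)]_{2\theta(s)}.$$

Suppose $u\ne s$. The states $s$, $u$ and their partners lie within distance $2k$ of $s$. By (1), all four are clean under $P_s$ except with probability $O(9^k/T)=O(1/n)$. When they are clean, Lemma 3 and $\chi(s)=\chi(u)$ give $G(u,o)-G(s,o)=D_{s,u}(o)$. Both sides are always $O(\rho(s,u))$, because $\theta(s),\theta(u)\le\rho(s,u)$. Lemma 2 now gives

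$$\mathbb E_{P_s}[G(u,o)-G(s,o)]\ge\frac{\theta(s)}{40L}.$$

Let $\bar P_s=\mathbb E[P_u\mid s]$. Averaging over $(s,u)$ and using exchangeability,

$$\frac{\mathbb E\theta(s)}{160L}\le\mathbb E\big[\mathbb E_{P_u}G(s,o)-\mathbb E_{P_s}G(s,o)\big]\le2\,\mathbb E\big[\theta(s)\,\|\bar P_s-P_s\|_1\big]. \tag{7}$$

Fix $s$ and $q$. The likelihood ratio for one flipped bit has mean $1$ and second moment at most $3$. The flipped bits lie in $J$, which is uniform. If $J'$ is an independent copy of $J$, the likelihood ratio of the mixture therefore has second moment at most

$$\mathbb E\,3^{|J\cap J'|}\le(1+2k/n)^k=1+O(k^2/n).$$

Cauchy–Schwarz and averaging over $q$ give $\|\bar P_s-P_s\|_1=O(k/\sqrt n)$ for every remaining $s$. Substitute this in (7) and cancel $\mathbb E\theta(s)$. $\square$

## 6. A Nearly Matching Model

**Theorem 3.** *Let $n$ be sufficiently large, $T\ge n$ and $1\le b\le n$. There are a $2$-balanced model of rank at most $2^b$ and a set $\mathcal G$ with $|\mathcal G|\ge(1-T^{-3})2^n$ such that the model is $(L,T)$-reliable on $\mathcal G$ for some*

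$$L=O\!\left(\frac nb\log^5T\right).$$

The hubs will store a short sketch of the state. Changes of few bits are detected through the sketch. Changes of many bits are detected through a lightly weighted Hamming cost.

### 6.1 A Sufficient Condition for Recovery

Let $S$ be the true sequence and $\hat S$ a minimum-cost sequence. For a maximal interval $J$ on which they disagree, let $J^+$ be $J$ together with any adjacent frames. Let $p$ and $\hat p$ count the transitions of $S$ and $\hat S$ inside $J^+$. The *excess* of $J$ is the cost of $\hat S$ minus the cost obtained by overwriting $\hat S$ with $S$ on $J$.

**Lemma 5.** *Let $S$ be $L$-persistent, let $\gamma,y>0$, and suppose $\gamma L\ge12y$. If every such $J$ has excess at least*

$$\gamma|J|-y(p+\hat p+1)+4y(\hat p-p),$$

*then $\hat S$ and $S$ have the same compression.*

The proof is in Appendix A. We first apply the lemma to the *light cost* $-\langle u,o\rangle/n$.

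For a fixed bit $i$, the products $s_{t,i}o_{t,i}$ are independent signs with mean $3/8$. By Hoeffding's inequality and a union bound, with probability at least $1-T^{-2}$ their sum over every interval $I$ is at least $|I|/4-20\ln T$, for all $i$. The interval $J$ splits into at most $p+\hat p+1$ pieces on which both sequences are constant. The light cost therefore contributes at least

$$\sum_{t\in J}\frac{\operatorname{dist}(s_t,\hat s_t)}{2n}-40(p+\hat p+1)\ln T \tag{8}$$

to the excess. By Lemma 5, the STM with this cost and transition cost $160\ln T$ is reliable on all states for some $L=O(n\log T)$.

This proves Theorem 3 when $b=O(\log^3T)$. For the rest of the section, put $k=\lfloor cb/\ln^2n\rfloor$ for a small constant $c$. We may assume that $k/\ln T$ exceeds a large constant.

### 6.2 The Sketch

Let $d=\lceil\log_24n\rceil$ and $B=n/k$. Take $d$ partitions of the coordinates, each into $16k$ blocks. The sketch $x(s)\in\mathbb Z^{16kd}$ lists the sums of $s$ over all blocks. Define

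$$\mathcal G=\{s:\ nd/2\le\|x(s)\|_2^2\le2nd,\quad\|x(s)\|_\infty^2\le10B\ln T\}.$$

Let $\mathcal Z=x(\mathcal G)$ and $R=\sqrt{2nd}$. Since the signal level is unknown, we compare sketches by direction. Put

$$v(z)=Rz/\|z\|_2,\qquad a(z,z')=\|v(z)-v(z')\|_2.$$

**Lemma 6.** *The partitions can be chosen so that all blocks have size at most $B$, $|\mathcal G|\ge(1-T^{-3})2^n$, and the following hold.*

1. *If $s,u\in\mathcal G$ and $1\le\operatorname{dist}(s,u)\le k/(80\ln T)$, then $a(x(s),x(u))\ge1$.*
2. *If $s,s^i\in\mathcal G$, then $a(x(s),x(s^i))^2\le64d$.*
3. *For some constant $A$, the matrix $Q_0(z,z')=n^{-A(1+a(z,z')^2)}$ on $\mathcal Z$ has row sums at most one.*

The proof is in Appendix A. Define the *sketch cost*

$$g(z|o)=-\frac{\langle v(z),x(o)\rangle}{16dB}.$$

Let $s\in\mathcal G$, $z=x(s)$ and $a=a(z,z')$. Given $q$, the variable $\langle v(z)-v(z'),x(o)\rangle$ has mean $q\|z\|_2a^2/(2R)\ge a^2/16$. It is linear in $o$. Its squared coefficients sum to at most $dBa^2$, because each coordinate lies in $d$ blocks of size at most $B$. Hoeffding's lemma gives

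$$\mathbb E_{P_s}\,e^{-[g(z'|o)-g(z|o)]}\le e^{-2\gamma_0a^2},\qquad\gamma_0=\frac1{1024\,dB}. \tag{9}$$

### 6.3 The Transition Cost

The transition cost must discourage splitting one true change into several false ones. We therefore use a matrix for which a single step outweighs all two-step routes combined. Put

$$Q=\frac18\sum_{j\ge1}\frac{Q_0^j}{j^2},\qquad f(z,z')=-\ln Q(z,z').$$

The matrix $Q$ is symmetric and has row sums at most one. Since $\sum_{0<j<m}j^{-2}(m-j)^{-2}\le8m^{-2}$, we have $Q^2\le Q$ entrywise. Hence $Q^j\le Q$ for all $j\ge1$. Also $Q\ge Q_0/8$, so for some constant $A'$,

$$0\le f(z,z')\le A'(1+a(z,z')^2)\ln T. \tag{10}$$

Let $y$ be a sufficiently large constant times $\ln^2T$. For states in $\mathcal G$, define

$$C_a(u|o)=g(x(u)|o)-\frac{\langle u,o\rangle}{n},\qquad K(s,u)=4y+f(x(s),x(u))\quad(s\ne u).$$

A change into or out of any other state costs $4y$. Those states receive an atemporal cost so large that no optimal sequence of length at most $T$ uses them.

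The cost of a change depends on the old state only through its sketch and its membership in $\mathcal G$. The rank is thus at most $(2n+1)^{16kd}+1\le2^b$. By (10) and Lemma 6, every single-bit change costs between $4y$ and $5y$, so the model is $2$-balanced.

### 6.4 Proof of Theorem 3

Fix the true sequence. Consider an interval $I$ that meets $p+1$ runs, with sketches $z_0,\dots,z_p$. Choose an *anchor* $t_h\in I$ in each of these runs. Also choose $\hat p$ breakpoints in $I$, and assign a sketch to each resulting piece. Write $\hat z_t$ for the sketch assigned to frame $t$. Let $\hat f$ be the sum of $f$ across the breakpoints, and put

$$f^*=\sum_{h=1}^pf(z_{h-1},z_h),\qquad U=\hat f-f^*+2\sum_{h=0}^pf(z_h,\hat z_{t_h}).$$

For a fixed interval, anchors and breakpoints, we claim that

$$\sum_{\text{assignments}}e^{-U}\le1. \tag{11}$$

To see this, cut the assigned path at each anchor and give one factor $Q(z_h,\hat z_{t_h})$ to each side. Summing independently over the two copies of each anchor value can only increase the total. The part between consecutive anchors then sums to $Q^j(z_{h-1},z_h)\le Q(z_{h-1},z_h)$ for some $j\ge2$. Each of the two end parts sums to at most one. The product is at most $e^{-f^*}$, which proves (11).

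Put $a_t=a(x(s_t),\hat z_t)$. By (9), independence of the frames, Markov's inequality and (11), the inequality

$$\sum_{t\in I}\big[g(\hat z_t|o_t)-g(x(s_t)|o_t)-2\gamma_0a_t^2\big]+U\ \ge\ -6(p+\hat p+1)\ln T \tag{12}$$

holds for all assignments, except with probability $T^{-6(p+\hat p+1)}$. For given $p$ and $\hat p$, there are at most $T^{p+\hat p+3}$ choices of interval, anchors and breakpoints. So (12) holds for all choices at once with probability $1-O(T^{-3})$.

Now apply (12) to $I=J^+$, with the breakpoints and sketches of $\hat S$. In each true run, choose an anchor that minimizes $a_t$ within $J^+$. Each such run either contains an agreeing frame of $J^+$ or lies wholly in $J$. In both cases $a_{t_h}^2$ is at most $1/L$ times the sum of $a_t^2$ over its frames in $J^+$. If $\gamma_0L\ge2A'\ln T$, then (10) gives

$$2\sum_hf(z_h,\hat z_{t_h})\le\gamma_0\sum_{t\in J}a_t^2+2A'(p+1)\ln T.$$

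Combine this with (12), and add (8) and the constant part of the transition cost. The excess of $J$ is at least

$$\sum_{t\in J}\Big[\gamma_0a_t^2+\frac{\operatorname{dist}(s_t,\hat s_t)}{2n}\Big]-y(p+\hat p+1)+4y(\hat p-p).$$

By the first property in Lemma 6, each summand is at least

$$\gamma=\min\Big\{\gamma_0,\ \frac{k}{160\,n\ln T}\Big\}=\Omega\Big(\frac{k}{n\log T}\Big).$$

Take $L=\lceil12y/\gamma\rceil$, which also ensures $\gamma_0L\ge2A'\ln T$. Lemma 5 gives the correct compression with probability $1-O(T^{-2})$. Finally, $L=O((n/k)\log^3T)=O((n/b)\log^5T)$. $\square$

The exceptional states can be relocated, because the process is invariant under sign changes of the coordinates. For any fixed true sequence, a uniformly random sign change of the model places all its states in $\mathcal G$ with probability at least $1-T^{-2}$.

## 7. Related Work

The closest work is Fern (2009), which introduced STMs and their reduction to SSM, and proved hardness for counting transitions. That result limits the computation of a richer model. Ours limit the accuracy of models of a given rank, even with unlimited computation and training data. They do not conflict with Fern's experiments, which concern other observation processes.

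Constant-penalty segmentation is standard in changepoint analysis (Killick, Fearnhead, & Eckley, 2012). For high-dimensional Gaussian data, Liu, Gao, and Samworth (2021) and Pilliat, Carpentier, and Verzelen (2023) determine detection limits over all procedures. There, as in Example 1, logarithmically many frames reveal a constant-size change in one coordinate. Tickle, Eckley, and Fearnhead (2021) adapt to sparse changes through a penalty that depends on the number of changed coordinates. Bounds over all procedures cannot expose the cost of a restricted transition model. We know of no published result that relates transition rank to the persistence it requires.

Our rank is the Barvinok rank of tropical linear algebra (Develin, Santos, & Sturmfels, 2005), with nonnegative factors and the diagonal left free. Low-rank structure has also been used to speed up sum-product inference (Chiu, Deng, & Rush, 2021).

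Several tools come from earlier work. The use of shared coordinates in Lemma 4 follows the correlation-shifting idea of Hadar et al. (2019), and its entropy step is that of Impagliazzo, Moore, and Russell (2014). The mixture bound in Section 5 is the usual second-moment argument for sparse detection. The sketch uses hashed counters in the style of Cormode and Muthukrishnan (2005). Combining a code-length penalty with a Chernoff bound, as in (11) and (12), follows Barron and Cover (1991).

## 8. Summary

For a process of noisy bits, we determined up to polylogarithmic factors how the persistence needed by a balanced first-order model depends on its rank. When $T\ge n^3$ and a polynomially small fraction of states may be excluded, persistence times the logarithm of the rank is about $n$. Balanced generalizations of the STM with polynomially many hubs thus gain only logarithmic factors. Tracking states that last $n^{1-\varepsilon}$ frames requires rank $\exp(\Omega(n^\varepsilon))$.

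Two questions remain open. We have not shown that Theorem 1 holds without balance, where we obtain only Theorem 2. We have also not shown that a single model achieves Theorem 3 on every state.

## References

Barron, A., & Cover, T. (1991). Minimum complexity density estimation. *IEEE Transactions on Information Theory*, 37(4).

Chiu, J., Deng, Y., & Rush, A. (2021). Low-rank constraints for fast inference in structured models. In *NeurIPS*.

Cormode, G., & Muthukrishnan, S. (2005). An improved data stream summary: The count-min sketch and its applications. *Journal of Algorithms*, 55(1).

Develin, M., Santos, F., & Sturmfels, B. (2005). On the rank of a tropical matrix. In *Combinatorial and Computational Geometry*.

Fern, A. (2009). A penalty-logic simple-transition model for structured sequences. *Computational Intelligence*, 25(4).

Hadar, U., Liu, J., Polyanskiy, Y., & Shayevitz, O. (2019). Communication complexity of estimating correlations. In *STOC*.

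Impagliazzo, R., Moore, C., & Russell, A. (2014). An entropic proof of Chang's inequality. *SIAM Journal on Discrete Mathematics*, 28(1).

Killick, R., Fearnhead, P., & Eckley, I. (2012). Optimal detection of changepoints with a linear computational cost. *Journal of the American Statistical Association*, 107.

Liu, H., Gao, C., & Samworth, R. (2021). Minimax rates in sparse, high-dimensional change point detection. *Annals of Statistics*, 49(2).

Pilliat, E., Carpentier, A., & Verzelen, N. (2023). Optimal multiple change-point detection for high-dimensional data. *Electronic Journal of Statistics*, 17(1).

Tickle, S., Eckley, I., & Fearnhead, P. (2021). A computationally efficient, high-dimensional multiple changepoint procedure with application to global terrorism incidence. *Journal of the Royal Statistical Society A*, 184(4).

## Appendix A. Omitted Proofs

**Proof of Lemma 2.** Put $X_t=C_a(u|o_t)-C_a(s|o_t)$ and $\eta=(32L/T)^{1/16}$. We may assume $\eta\le1/120$.

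Under $P_s$, let $\pi$ be the probability that a partial sum of $X_1,\dots,X_L$ falls below $-\rho/16$. Restart the walk each time this happens. With probability at least $\pi^{16}$, a sum of at most $16L$ terms falls below $-\rho$. Lemma 1 gives $\pi\le\eta$. Symmetrically, under $P_u$ a partial sum exceeds $\rho/16$ with probability at most $\eta$.

Reversing time if necessary, assume $K(s,u)\ge\rho/2$. Let the true sequence be $L$ copies of $s$ followed by $L$ copies of $u$. With probability at least $1/2$, an optimal sequence has compression $(s,u)$. Comparing it with the constant sequence $u$ shows that some partial sum of the $X_t$ is at least $\rho/2$. The second run contributes at most $\rho/16$ to this sum, except with probability $\eta$. So under $P_s$, the walk reaches $\rho/4$ within $L$ steps with probability at least $1/2-\eta$.

Now work under $P_s$ and put $W_j=\sum_{t\le j}[X_t]_\rho$. Stop at the first time $\nu$ at which $W_\nu\ge\rho/4$, or $W_\nu<-\rho/16$, or $\nu=L$. A step with $X_t>\rho$ causes an upper exit. Before any such step, the clipped walk is at least the original walk. Hence a lower exit has probability at most $\eta$, and an upper exit has probability at least $1/2-2\eta$. Since steps have size at most $\rho$,

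$$\mathbb EW_\nu\ge\Big(\frac12-2\eta\Big)\frac\rho4-\frac\rho{16}-\eta\rho\ge\frac\rho{20}.$$

Wald's identity gives $\mu\,\mathbb E\nu\ge\rho/20$, and therefore $\mu\ge\rho/(20L)$.

Before stopping, $W_j\ge-\rho/16$, and $|W_\nu|\le5\rho/4$. Summing the expected increments of $W_j^2$ gives

$$2\rho^2\ge\mathbb EW_\nu^2\ge\mathbb E\nu\,\big(\mathbb ED_{s,u}^2-\rho\mu/8\big).$$

Since $\mathbb E\nu\ge\rho/(20\mu)$, we conclude that $\mathbb ED_{s,u}^2\le41\rho\mu$. $\square$

**Proof of Lemma 5.** By optimality the excess is at most zero, so

$$\gamma|J|+3y\hat p\le y(5p+1).$$

If $p\ge2$, then $J$ contains $p-1$ complete runs. This gives $\gamma|J|\ge12y(p-1)>y(5p+1)$, a contradiction. Thus $p\le1$, and the displayed inequality gives $|J|<L$ and $\hat p\le p$.

In particular, $J$ is not the whole sequence, so $J^+$ contains an agreeing frame. If $p=0$, both sequences would be constant and equal on $J^+$, which is impossible. So $p=1$.

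The interval $J$ cannot touch an end of the sequence, since it would then contain a complete run. Both sequences therefore pass between the same two end states of $J^+$ by exactly one transition. Overwriting $J$ leaves the compression unchanged, and overwriting all such intervals turns $\hat S$ into $S$. $\square$

**Proof of Lemma 6.** In each partition, assign every coordinate to a uniformly random block. A block has mean size $B/16$, and $B=\Omega(\log^2n)$. By Chernoff's bound, all blocks have size at most $B$ with probability $1-o(1)$.

Fix a set of $m\le k$ coordinates. If no block of a given partition meets it in exactly one element, then at least $m/2$ of its elements landed in a block already used by the set. This has probability at most $2^m16^{-m/2}=2^{-m}$. The probability that some nonempty set fails in all $d$ partitions is at most $\sum_{m\ge1}n^m2^{-md}\le1/3$. Fix partitions for which neither kind of failure occurs.

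For uniform $s$, the squared block sums in one partition are independent. Their means total $n$, and each is subexponential on the scale of its block size. By Bernstein's inequality, their sum lies in $[n/2,2n]$ except with probability $2e^{-\Omega(n/B)}=2e^{-\Omega(k)}\le T^{-5}$. By Hoeffding's inequality, a squared block sum exceeds $10B\ln T$ with probability at most $2T^{-5}$. There are $16kd\le n$ blocks, so a union bound gives the stated size of $\mathcal G$.

For the first property, put $\Delta=x(u)-x(s)$. Some block contains exactly one changed bit, so $\|\Delta\|_2\ge2$. The support of $\Delta$ has size at most $dk/(80\ln T)$. Therefore

$$\langle\Delta,x(s)\rangle^2\le\|\Delta\|_2^2\cdot\frac{nd}{8}\le\frac14\|\Delta\|_2^2\,\|x(s)\|_2^2.$$

It follows that $x(u)$ is at distance at least one from the line spanned by $x(s)$. Rescaling $x(u)$ to length $R$ cannot reduce this distance, and $v(x(s))$ lies on the line.

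For the second property, $\|\Delta\|_2=2\sqrt d$, and hence $a\le2R\|\Delta\|_2/\|x(s)\|_2\le8\sqrt d$.

For the third, suppose $a(z,z')\le w$. Then $z'$ is within $w+1$ of one of the points $jz/\|z\|_2$ with integer $0\le j\le R$. Two integer points in a ball of radius $w+1$ differ by a vector of $\ell_1$-norm at most $(2w+2)^2$. Such a ball thus contains at most $(2n+1)^{(2w+2)^2}$ integer points. The number of $z'$ with $a(z,z')^2\le m$ is therefore $n^{O(m)}$ for each integer $m\ge1$. Every row sum of $Q_0$ is at most $\sum_{m\ge1}n^{O(m)-Am}$, which is at most one for large $A$. $\square$
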